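# Max-Combined Fuzzy Systems as Universal Approximators with Few Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fuzzy system can add its scaled then-part sets or take their maximum before it computes a centroid. This choice decides whether the number of rules must explode. With max combination, $n+1$ rules with fixed if-parts uniformly approximate every continuous function on $[0,1]^n$ if we may tune the shapes and supports of unimodal then-part sets. No $n$ fixed continuous if-parts can do so. We then confine the then-part sets to a fixed interval, take products of one-dimensional sets as if-parts, and leave all shapes free. We count the rules that give error $\varepsilon$ on the unit Hölder ball of smoothness $s$ in $n\ge2$ variables. Additive systems need order $\varepsilon^{-(n-1)/s}$ rules. Max systems need $\varepsilon^{-(n-\max(1,2s))/s+o(1)}$ rules if $s\le n/2$, order $\log(1/\varepsilon)$ rules if $n/2<s<n$, and a bounded number if $s>n$. These are counts of rules and not of bits, since the sets grow intricate as $\varepsilon$ shrinks. The lower bounds write a max system as the mean output of a random winner-take-all system.**

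## I. Rule Explosion and Rule Combination

A sum keeps only two numbers from each scaled then-part set: its area and its centroid. A maximum also keeps track of how the sets overlap. We show that overlap can do the work of arbitrarily many rules, and we measure how much work it can do on a fixed output range.

Kosko [9] proved that additive fuzzy systems are universal approximators. He favored the sum over the older maximum. His proof traps the output between then-part centroids, and he noted that a max envelope can escape this trap. His construction and those of Wang and Mendel [20] and Castro [3] add rules as the error shrinks. This left the question of how many rules a fuzzy system needs and whether better set shapes [13] can replace them.

The known answers for flat systems with factorable if-parts are negative. Moser [15] proved that Sugeno controllers with a bounded number of rules are nowhere dense. He concluded that universality comes from the number of rules and not from the variety of parameters. See also [7], [18]. Malykhin [12] proved that sums of $m$ products of arbitrary one-variable functions have worst-case error of order $m^{-s/(n-1)}$ on the unit ball of $C^s$ for integer $s$. His argument carries over to additive fuzzy systems.

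The known escapes change the structure of the system. Watkins [22] represents a bounded function with two rules by building the function into multivariate if-parts. Hierarchical systems [19] and Kolmogorov–Arnold rule systems [17] feed one rule base into another. Maiorov and Pinkus [11] bound the size of a neural network with two hidden layers by using a special activation function.

We keep one flat rule base and use the classical max-product scheme [10] with centroid output. The additive system gets the same freedom of shape as the max system. There are three results.

- Theorem 1 finds all fixed continuous if-parts that make max systems universal when the then-part supports are free. The least number of rules is $n+1$.
- Theorem 2 is the main result. It counts rules on a fixed output range and finds transitions at smoothness $n/2$ and $n$.
- Theorem 3 gives a max system of ramps and triangles that no small additive system can closely approximate.

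We know of no earlier universality theorem for such systems with a bounded number of rules, and of no earlier matching bounds on their rule counts.

## II. Additive and Max-Combined Fuzzy Systems

The $j$th of $m$ rules reads "if $X$ is $A_j$, then $Y$ is $B_j$." An input $x$ fires it to degree $a_j(x)\in[0,1]$. We assume that each input fires some rule. The if-part is *factorable* if $a_j(x)=\prod_{i=1}^nA_{ji}(x_i)$. Each $B_j:\mathbb R\to[0,1]$ is measurable and has bounded support, area $V_j>0$, and centroid $c_j$. The centroids of the sum and of the maximum of the sets $a_j(x)B_j$ are

$$F_\Sigma(x)=\frac{\sum_j a_j(x)V_jc_j}{\sum_j a_j(x)V_j},\qquad 
F_\vee(x)=\frac{\int y\max_j a_j(x)B_j(y)\,dy}{\int \max_j a_j(x)B_j(y)\,dy}.\tag{1}$$

Call a one-dimensional fuzzy set *standard* if it is continuous, is unimodal (fuzzy convex), and reaches the value 1.

We will build then-part sets as unimodal step functions and then *round the corners*. This means that we slant the jumps and add a thin spike of height 1 at the mode. The result is a polygonal standard set that is as close as we wish in $L^1$ and in support. The change in $F_\vee$ is uniformly small. To see this, divide all $a_j(x)$ by their maximum. The ratio in (1) stays the same, and its denominator is then at least $\min_jV_j$.

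Each step of the then-part sets adds one weighted maximum to the integrals in (1). So we first study such maxima. Let $b_1,\dots,b_\nu$ be functions on some set with values in $[0,1]$ and with $\max_jb_j\equiv1$. A *form* is a function

$$h=\max_j\theta_jb_j,\qquad \theta_j\ge0.$$

The forms include the $b_j$ and the nonnegative constants. They are closed under maxima and positive scaling. A *unit form* is a form with $1\le h\le4$ everywhere.

The *cost* $\|g\|$ of a function $g$ is the infimum of all $\kappa$ such that $g$ is a uniform limit of finite sums $\sum_kw_kh_k$ of unit forms with $\sum_k|w_k|\le\kappa$. Cost is homogeneous and subadditive. A uniform limit of functions of cost at most $\kappa$ has cost at most $\kappa$.

*Lemma 1:* The uniformly closed linear span of the forms is an algebra. If $g$ and $g'$ have finite cost, then $\|gg'\|\le168\,\|g\|\,\|g'\|$.

*Proof:* For $1\le z\le T$ and $1\le p,q\le K^2$,

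$$z^2=2\int_1^T\max(z,t)\,dt+2z-T^2,\tag{2}$$

$$pq=\frac{K^2}{2}(p^2+q^2)-\int_{1/K}^{K}\max(\lambda p,q/\lambda)^2\,\frac{d\lambda}{\lambda}.\tag{3}$$

To check these, split the integrals at $t=z$ and at $\lambda=\sqrt{q/p}$. If $z,p,q$ are forms, then so are $\max(z,t)$ and $\max(\lambda p,q/\lambda)$. The Riemann sums converge uniformly. So the closed span contains the product of any two forms that are at least 1. Each form $h$ is the uniform limit as $\eta\to0$ of $\max(h,\eta)$, which is a multiple of such a form. This proves the first claim.

Equation (2) with $T=4$ gives $\|z^2\|\le24$ for each unit form $z$. Take unit forms $p,q$ and $K=2$ in (3). Put $\mu=\max(\lambda,1/\lambda)$. Then $\max(\lambda p,q/\lambda)/\mu$ is a unit form, and $\int_{1/2}^2\mu^2\,d\lambda/\lambda=3$. So $\|pq\|\le(2+2+3)\cdot24=168$. Bilinearity and uniform limits give the second claim. $\square$

Forms also occur in extreme value theory. There the density of their span is dual to the uniqueness of the spectral measure of a max-stable law. See [14]. We will need the quantitative product bound as well.

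## III. Fuzzy Function Approximation with $n+1$ Rules

*Theorem 1:* Let $X\subset\mathbb R^n$ be compact. Fix continuous if-parts $a_1,\dots,a_m$ with no common zero, and put $b_j=a_j/\max_ka_k$. The max systems with these if-parts and with polygonal standard then-part sets are dense in $C(X)$ if and only if the map $x\mapsto(b_1(x),\dots,b_m(x))$ is one-to-one.

*Proof:* The output $F_\vee(x)$ depends on $x$ only through the $b_j(x)$. So the condition is necessary.

Suppose that it holds. Lemma 1 and the Stone–Weierstrass theorem show that the span of the forms is dense in $C(X)$. So it suffices to approximate

$$g=\sum_{k=1}^K(h_k-h_k'),\qquad h_k=\max_j\theta_{kj}b_j,\quad h_k'=\max_j\theta'_{kj}b_j.$$

A small perturbation lets us assume that all coefficients are positive.

Pick $\tau>0$. Put $t_0=1/2$ and $t_k^2=t_{k-1}^2+2\tau^{-2k}$. Define

$$B_j(y)=\begin{cases}1,&|y|\le t_0,\\ \theta_{kj}\tau^{2k},&t_{k-1}<y\le t_k,\\ \theta'_{kj}\tau^{2k},&t_{k-1}<-y\le t_k,\end{cases}$$

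and put $B_j(y)=0$ for $|y|>t_K$. For small $\tau$ each $B_j$ is unimodal with values in $[0,1]$.

Consider the envelope $\max_jb_j(x)B_j$. Its middle step has area 1 and first moment 0. Its $k$th right step has height $\tau^{2k}h_k(x)$. So that step has first moment exactly $h_k(x)$. Its area is at most $\sqrt2\,\tau^kh_k(x)$ because $t_k-t_{k-1}\le\sqrt2\,\tau^{-k}$. The $k$th left step likewise has first moment $-h_k'(x)$ and area $O(\tau^k)$. Hence

$$F_\vee(x)=\frac{g(x)}{1+O(\tau)}$$

uniformly on $X$. Take $\tau$ small and round the corners. $\square$

*Corollary:* Let $\mathrm{LARGE}(t)=t$. The $n+1$ rules

$$\text{“always } Y\text{ is }B_0\text{,”}\qquad\text{“if }X_i\text{ is LARGE, then }Y\text{ is }B_i\text{”}\quad(1\le i\le n)$$

with max combination approximate every continuous function on $[0,1]^n$ to any accuracy by the choice of standard sets $B_0,\dots,B_n$ alone. No $n$ fixed continuous if-parts have this property.

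*Proof:* Here $b(x)=(1,x_1,\dots,x_n)$ is one-to-one. With $m$ rules the map $b$ takes values in a set homeomorphic to an $(m-1)$-simplex. Invariance of domain forbids a continuous injection of $[0,1]^n$ into that set if $m\le n$. $\square$

Any $n+1$ Gaussian if-parts with a common width and affinely independent centers also work. The logarithms of their ratios are affine coordinates on $\mathbb R^n$.

## IV. Rule Counts on a Fixed Output Range

The proof of Theorem 1 uses long thin tails as levers on the centroid. A real actuator has a fixed range. Call a system *confined* if all its then-part sets vanish outside $[-2,2]$.

Fix $n\ge2$ and $s>0$, and put $d=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the functions on $[0,1]^n$ whose partial derivatives of orders $0,\dots,d$ are bounded by 1 and satisfy

$$|D^\alpha f(x)-D^\alpha f(x')|\le|x-x'|_\infty^{\,s-d}\qquad(|\alpha|=d).$$

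Let $r_\Sigma(\varepsilon)$ be the least $m$ such that each $f\in\mathcal H^s$ is uniformly within $\varepsilon$ of a confined additive system with at most $m$ rules, factorable if-parts, and standard sets $A_{ji}$ and $B_j$. All sets may depend on $f$ and $\varepsilon$. Define $r_\vee(\varepsilon)$ in the same way for max systems.

*Theorem 2:* As $\varepsilon\to0$ we have $r_\Sigma(\varepsilon)=\Theta(\varepsilon^{-(n-1)/s})$ for every $s>0$, while

$$r_\vee(\varepsilon)=\begin{cases}\varepsilon^{-(n-1)/s+o(1)},&0<s\le 1/2,\\ \varepsilon^{-(n-2s)/s+o(1)},&1/2<s\le n/2,\\ \Theta(\log(1/\varepsilon)),&n/2<s<n,\\ O(1),&s>n.\end{cases}$$

At $s=n$ we have $r_\vee(\varepsilon)=O(\log(1/\varepsilon))$. The lower bounds still hold if the $A_{ji}$ are arbitrary fuzzy sets and the confined $B_j$ are merely measurable.

For Lipschitz functions of two inputs the sum thus needs order $1/\varepsilon$ rules and the maximum needs only $\varepsilon^{-o(1)}$. The theorem also shows that no fixed output range can serve in the Corollary when $n\ge2$.

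This section proves the upper bounds. Section V proves the lower bounds. Positive constants $C$ and $c$ may depend on $n$, on $s$, and on the fixed parameters $r$ and $\eta$ of the constructions. They do not depend on $f$ or $\varepsilon$.

### A. From Forms to Confined Systems

Without long tails we can no longer hold the denominator in (1) near 1. The next lemma lets the denominator absorb its own corrections.

*Lemma 2:* Let $\|g\|\le1/400$ and $\eta>0$. Then there are finite sums of forms $H_+$ and $H_-$ with $H_++H_-\ge1$ and

$$\left|\frac{H_+-H_-}{H_++H_-}-g\right|\le\eta.$$

*Proof:* Put $D_0=1$. Suppose that $D_k$ is a nonnegative combination of unit forms with total weight at most $2^{-k}$. Lemma 1 gives $\|gD_k\|<2^{-k-1}$. So there are nonnegative combinations $U_k$ and $U_k'$ of unit forms, with joint total weight at most $2^{-k-1}$, such that

$$|U_k-U_k'-gD_k|\le2^{-k-2}\eta.$$

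Put $D_{k+1}=U_k+U'_k$ and continue.

Let $H_+=\frac12+\sum_{k<K}U_k$ and $H_-=\frac12+\sum_{k<K}U'_k$. Then $H_++H_-=\sum_{k\le K}D_k\ge1$, and

$$H_+-H_--g(H_++H_-)=\sum_{k<K}(U_k-U_k'-gD_k)-gD_K.$$

The right side has absolute value at most $\eta/2+4\cdot2^{-K}\sup|g|$. This is at most $\eta$ for large $K$. $\square$

It helps to ignore continuity and shape at first. A *scheme* on $[0,1)^n$ is a finite collection of *groups*. Group $\gamma$ has three parts:

- a location $y_\gamma\in[-2,2]$;
- a list of products $a_j(x)=\prod_iA_{ji}(x_i)$ of arbitrary nonnegative functions;
- a finite sum $H_\gamma=\sum_k\max_j\theta_{kj}a_j$, where $j$ runs over that list and $\theta_{kj}\ge0$.

We require $\sum_\gamma H_\gamma>0$ everywhere. The output of the scheme is $\sum_\gamma y_\gamma H_\gamma/\sum_\gamma H_\gamma$. Its *size* is the total length of the lists.

*Lemma 3:* Let $f$ be continuous on $[0,1]^n$. Suppose that a scheme of size $m$ is within $\varepsilon$ of $f$ on $[0,1)^n$. Then a confined max system with $2^nm$ rules, factorable if-parts, and standard sets is within $2\varepsilon$ of $f$ on $[0,1]^n$. If each list has length one, then so is the additive system with the same sets.

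*Proof:* We first make the if-parts continuous. Let $\Lambda_0,\dots,\Lambda_K$ be the triangular partition of unity on $[0,1]$ with peaks at the points $k/K$. Make one copy of every group for each $e\in\{0,1\}^n$. In copy $e$ replace each factor $A_{ji}$ with

$$\sum_{k\equiv e_i\ (\mathrm{mod}\ 2)}A_{ji}\!\left(\frac k{K+1}\right)\Lambda_k .$$

Two triangles of the same parity are never both positive. So at a given $x$ the products in copy $e$ either all vanish or equal $\lambda a_j(x')$, with one common $\lambda>0$ and one point $x'\in[0,1)^n$ within $2/K$ of $x$. The second case occurs for some $e$. Each $H_\gamma$ is positively homogeneous in the $a_j$. So the new output at $x$ is a convex combination of old outputs at points within $2/K$ of $x$. Its error is at most $4\varepsilon/3$ for large $K$.

We next make the if-parts standard. The denominator is now continuous and positive on a compact set. So small changes in the data change the output uniformly little. Add a small positive constant to each factor and to each $\theta_{kj}$. Move the locations slightly so that they are distinct and lie in $(-2,2)$.

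Now multiply every factor, as a function of $t\in[0,1]$, by $\exp(Tt)$. The factors were positive and piecewise linear, so they become increasing for large $T$. All the $H_\gamma$ gain the same multiplier $\exp(T\sum_ix_i)$, which cancels in the output. Divide each factor by its value at 1 and absorb these constants in the $\theta_{kj}$. The factors are now standard sets.

Last we build the then-part sets. For group $\gamma$ lay adjacent intervals $I_1,I_2,\dots$ to the right of $y_\gamma$, one for each term of $H_\gamma$. Give $I_k$ length $\rho\tau^{-k}$. For each $j$ in the group put $B_j=\theta_{kj}\tau^k$ on $I_k$ and $B_j=0$ off these intervals.

Fix $\tau$ so small that all the $B_j$ are unimodal and at most 1. For small $\rho$ the supports of different groups are separated and lie in $(-2,2)$. The area of the envelope over the support of group $\gamma$ is then exactly $\rho H_\gamma(x)$. So $F_\vee$ tends uniformly to the output of the scheme as $\rho\to0$. Take $\rho$ small and round the corners while keeping the groups separated.

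If each list has length one, then all the $B_j$ have disjoint supports and $F_\Sigma=F_\vee$. $\square$

### B. The Additive Bound

Cut the range of $(x_2,\dots,x_n)$ into half-open cubes $Q$ of side $\delta=\Theta(\varepsilon^{1/s})$. Let $u\in[0,1)^{n-1}$ be the rescaled coordinate on $Q$. For a small enough implied constant, Taylor's theorem in these variables approximates $f$ within $\varepsilon/2$ by $\sum_{|\alpha|\le d}g_\alpha(x_1)u^\alpha$. Here $|g_0|\le1$, and $|g_\alpha|\le\delta$ for $\alpha\ne0$.

The tensor Bernstein polynomials $\psi_k(u)$ of degree $d$ in each variable are nonnegative products that sum to 1. Each $u^\alpha$ is a combination of them with coefficients in $[0,1]$. So the approximant equals $\sum_kG_k(x_1)\psi_k(u)$ with $|G_k|\le1+C\delta\le2$.

For each $Q$ and $k$ use two groups with locations $\pm2$. Their lists hold the single products $1_Q\,\psi_k(u)\,(2\pm G_k(x_1))$, which we also take as the $H_\gamma$. The denominator of this scheme is 4 and its output is the approximant. Lemma 3 gives

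$$r_\Sigma(\varepsilon)\le C\varepsilon^{-(n-1)/s},\qquad r_\vee(\varepsilon)\le C\varepsilon^{-(n-1)/s}.\tag{4}$$

### C. A Local Expansion

Cut $[0,1)^n$ into $J^n$ half-open cubes of side $\delta=1/J$. On a cube with lower corner $x_0$ put

$$g(\xi)=f(x_0+\delta\xi)-f(x_0),\qquad\xi\in[0,1)^n.$$

Fix a base $\beta=2^r$. The *cells of level* $l$ are the $\beta^{nl}$ half-open grid cubes of side $\beta^{-l}$. Let $u_l=(u_{l1},\dots,u_{ln})$ be the vector of fractional parts of the $\beta^l\xi_i$. On each cell of level $l$ let $P_l$ be the Taylor polynomial of $g$ of degree $d$ at the lower corner of the cell. Then

$$|g-P_l|\le C(\delta\beta^{-l})^s.$$

So on each such cell $P_l-P_{l-1}$ is a polynomial of degree at most $d$ in $u_l\in[0,1)^n$ that is bounded by $C(\delta\beta^{-l})^s$. Its coefficients obey a bound of the same order because all norms on a finite-dimensional space are equivalent. Thus

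$$P_L=P_0+\sum_{l=1}^L\sum_{|\alpha|\le d}c_{l\alpha}u_l^\alpha,\qquad|c_{l\alpha}|\le C(\delta\beta^{-l})^s,\tag{5}$$

where $c_{l\alpha}$ is constant on each cell of level $l$. The polynomial $P_0$ in $u_0=\xi$ has coefficients of absolute value at most $\delta$.

Let $L\ge0$ be the least integer with $\delta\beta^{-L}\le c\varepsilon^{1/s}$, where $c$ is small enough to give $|g-P_L|\le\varepsilon/4$. Then $L=O(\log(1/\varepsilon))$.

Suppose that we find factorable functions $b_1,\dots,b_\nu$ of $\xi$, with values in $[0,1]$ and $b_1=1$, for which $\|P_L\|\le1/400$ on every cube. Apply Lemma 2 to $P_L$ with tolerance $\varepsilon/4$. Give each cube two groups with locations $f(x_0)\pm1$ and sums $H_\pm$. Their lists are the $b_j$ times the indicator of the cube. This scheme is within $\varepsilon/2$ of $f$. Lemma 3 then gives

$$r_\vee(\varepsilon)\le2^{n+1}\nu J^n.\tag{6}$$

Two choices of the $b_j$ finish the upper bounds. Both use the binary digits of the $\xi_i$. We take the terminating expansion when there is a choice.

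### D. Parities of Digit Blocks

Split the digits of each $\xi_i$ into consecutive blocks of length $r$. A *block parity* $\chi\in\{-1,1\}$ is the parity of a subset of the digits in one block. Let the $b_j$ be

- the constant 1;
- the functions $(1+u_{li})/2$ for $0\le l\le L$ and $1\le i\le n$;
- the functions $(3+\chi)/4$ for all block parities in the first $L$ blocks of each coordinate.

Then $\nu=O(\log(1/\varepsilon))$. Both $1+u_{li}$ and $3+\chi$ are unit forms. So $\|u_{li}\|\le2$ and $\|\chi\|\le2$. Lemma 1 gives $\|u_l^\alpha\|\le C$.

The Walsh functions of level $l$ form an orthonormal basis for the functions that are constant on cells of level $l$. Each is a product of $nl$ block parities and so has cost at most $336^{nl}$. Fix $\eta>0$ and choose $r$ so that $336^n\le\beta^\eta$.

We now argue as in Bernstein's theorem on absolutely convergent series. By Parseval and Cauchy–Schwarz the absolute values of the Walsh coefficients of $c_{l\alpha}$ sum to at most $\beta^{nl/2}\sup|c_{l\alpha}|$. So (5) and Lemma 1 give

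$$\|P_L\|\le C\delta+C\delta^s\sum_{l=1}^L\beta^{\,l(n/2+\eta-s)}.\tag{7}$$

Suppose that $s>n/2$. Take $\eta<s-n/2$. The sum in (7) is then bounded, and a large constant $J$ gives $\|P_L\|\le1/400$. So (6) gives $r_\vee(\varepsilon)=O(\log(1/\varepsilon))$.

Suppose that $s\le n/2$. If $L\ge1$, then $\beta^L\le C\delta\varepsilon^{-1/s}$. So

$$\|P_L\|\le C\delta+C\varepsilon\,(\delta\varepsilon^{-1/s})^{n/2+\eta}.$$

Take $J=\lceil C'\varepsilon^{-1/s+2/(n+2\eta)}\rceil$ with a large constant $C'$. The exponent is negative, so $\delta\to0$ as $\varepsilon\to0$. Then $\|P_L\|\le1/400$ for small $\varepsilon$, and (6) gives

$$r_\vee(\varepsilon)\le C\varepsilon^{-n/s+2n/(n+2\eta)}\log(1/\varepsilon).$$

Since $\eta>0$ is arbitrary, this bound and (4) prove the upper bounds for $s\le n/2$.

### E. Streams of Digits

Now let $s>n$. We pack all the digits into finitely many if-parts. Digit coding of this kind goes back to Kolmogorov's superposition theorem [8].

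For $1\le k\le r$ and $t\ge1$ let $\omega_{ikt}$ be digit number $(t-1)r+k$ of $\xi_i$. Call the sequence $(\omega_{ikt})_{t\ge1}$ *stream* $(i,k)$. Encode it as a point of the Cantor set:

$$\varphi_{ik}=\sum_{t\ge1}2\,\omega_{ikt}3^{-t}\in[0,1].$$

Let the $b_j$ be $1$ and all the functions $\exp(\varphi_{ik}-1)$ and $\exp(-\varphi_{ik})$. Then $\nu=2nr+1$ does not depend on $\varepsilon$.

A *cylinder of depth* $t$ prescribes an initial segment of length at most $t$ in each stream. On the cylinder each $\varphi_{ik}$ lies in a Cantor interval $[p_{ik},q_{ik}]\subset[0,1]$. Off the cylinder some $\varphi_{ik}$ lies at distance at least $\rho=3^{-t}$ from its interval. So the unit form

$$h=\max\Big(1,\ \max_{i,k}e^{\varphi_{ik}-q_{ik}},\ \max_{i,k}e^{p_{ik}-\varphi_{ik}}\Big)$$

equals 1 on the cylinder and is at least $e^\rho$ off it. The indicator of the cylinder is therefore

$$\frac{\max(e^\rho,h)-h}{e^\rho-1},$$

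which has cost at most $2\cdot3^t$.

Each cell of level $l$ is a cylinder of depth $l$. So $\|c_{l\alpha}\|\le C\delta^s(3\beta^{n-s})^l$.

The digit $\omega_{ikt}$ is a sum of $2^{t-1}$ indicators of cylinders of depth $t$. So $\|\omega_{ikt}\|\le6^t$. The uniformly convergent series

$$u_{li}=\sum_{t>l}\sum_{k=1}^r2^{-k}\beta^{-(t-l-1)}\omega_{ikt}$$

then gives $\|u_{li}\|\le C6^l$ if $\beta\ge8$. Lemma 1 and (5) yield

$$\|P_L\|\le C\delta+C\delta^s\sum_{l\ge1}\big(3\cdot6^d\beta^{n-s}\big)^l.$$

The series converges for a large fixed $r$ because $s>n$. A large constant $J$ then gives $\|P_L\|\le1/400$ for every $L$. So (6) gives $r_\vee(\varepsilon)=O(1)$. This proves all the upper bounds in Theorem 2.

## V. Max Systems as Expected Winners

Kosko [9] reads the output of a fuzzy system as a conditional expectation. The output of a max system is an expectation of a special kind. It averages systems in which one rule wins outright and each rule has only two parameters in its then-part. The device is the Poisson representation of max-stable laws [4]. It also underlies the extreme value models of choice theory [5].

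*Lemma 4:* Fix measurable then-part sets $B_1,\dots,B_m$ with positive areas that vanish outside $[-2,2]$. There are jointly distributed random variables $Z_j>0$ and $Y_j\in[-2,2]$ such that, for all if-parts and all inputs $x$,

$$F_\vee(x)=E\big[Y_{W(x)}\big],\tag{8}$$

where $W(x)$ is the least index that maximizes $a_j(x)Z_j$.

*Proof:* Take a Poisson process of points $(y,t)$ with unit intensity on $[-2,2]\times(0,\infty)$. Let $B\ge0$ be bounded and measurable with positive area. The map $(y,t)\mapsto(y,t/B(y))$ sends the points with $B(y)>0$ to a Poisson process with intensity $B(y)\,dy\,dt$. So with probability one a unique point maximizes $B(y)/t$. The $y$-coordinate of that point has density $B/\int B$.

Apply this to $B_j$. Let $Z_j$ be the maximum and let $Y_j$ be the $y$-coordinate of the maximizing point.

Now apply it to $B=\max_ja_j(x)B_j$. The maximum of $B(y)/t$ equals $\max_ja_j(x)Z_j$. The point chosen for rule $W(x)$ attains this value. By uniqueness $Y_{W(x)}$ has density $B/\int B$. Its mean is the centroid of $B$. $\square$

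### A. Sign Patterns

We use Warren's theorem [21] in the following form [6]. If $q\ge v$, then $q$ real polynomials of degree at most $D$ in $v$ variables have at most

$$(8eDq/v)^v\tag{9}$$

sign vectors in $\{-1,0,1\}^q$. For any $q\ge1$ they therefore have at most $(8eDq)^v$ sign vectors.

Let $G$ be the set of the $M=N^n$ centers of the grid cubes of side $1/N$. Take a smooth function $\phi$ supported in $(-1/2,1/2)^n$ with $\phi(0)=1$. There is a constant $c_0>0$ such that

$$f_\sigma=c_0N^{-s}\sum_{x\in G}\sigma(x)\,\phi\big(N(\cdot-x)\big)\in\mathcal H^s$$

for every sign pattern $\sigma:G\to\{-1,1\}$. Let $N$ be the largest power of 2 with $c_0N^{-s}\ge3\varepsilon$. Then $N=\Theta(\varepsilon^{-1/s})$.

Suppose that $m$ rules suffice for error $\varepsilon$. Then for each of the $2^M$ patterns $\sigma$ some system $F$ satisfies

$$\sigma(x)F(x)\ge2\varepsilon\qquad(x\in G).\tag{10}$$

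We may assume that $m\le M$. We pad smaller systems with rules that never fire. On $G$ the if-parts depend only on the $mnN$ values of the $A_{ji}$ at the grid coordinates. We treat these values as variables, so their shapes play no part.

The additive case follows Malykhin [12]. The sign of $F_\Sigma(x)$ is that of $\sum_jV_jc_j\prod_iA_{ji}(x_i)$. Absorb $V_jc_j$ in the first factor. This gives $M$ polynomials of degree $n$ in $v=mnN$ variables. Either $v>M$, or (9) gives $2^{M/v}\le8enM/v$. In both cases $v\ge cM$. So $m\ge cN^{n-1}$, which matches (4).

### B. The Polynomial Bound for Max Systems

We sample (8) by Maurey's method, as in [1]. Take $k=\lceil8\varepsilon^{-2}\ln(4M)\rceil$ independent copies of the variables in Lemma 4. Hoeffding's inequality bounds by $2\exp(-k\varepsilon^2/8)$ the chance that the sample mean at one point misses $F_\vee(x)$ by $\varepsilon$ or more. So some sample $(Z_{jl},Y_{jl})$, $1\le l\le k$, is within $\varepsilon$ at every point of $G$.

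Round each $Y_{jl}$ to the nearest multiple of $\varepsilon$. By (10) the sample mean still has sign pattern $\sigma$. There are at most $(4/\varepsilon+2)^{mk}$ choices of the rounded values.

The winners in all $k$ copies at all points of $G$ are fixed by the signs of the polynomials

$$Z_{jl}\,a_j(x)-Z_{j'l}\,a_{j'}(x).$$

There are at most $Mkm^2$ of these. They have degree $n+1$ in $m(nN+k)$ variables. The winners and the rounded values determine $\sigma$. So

$$2^M\le\big(8e(n+1)Mkm^2\big)^{m(nN+k)}\,(4/\varepsilon+2)^{mk}.$$

Take logarithms and use $k\le CN^{2s}\log N$. Then

$$m\ge c\,\frac{N^{\,n-\max(1,2s)}}{(\log N)^2}.$$

This proves the lower bounds for $s\le n/2$.

### C. The Logarithmic Bound for Max Systems

Sampling gives nothing when $s>n/2$. We use instead the shape of the set on which a rule wins. The next lemma is the range-tree decomposition of computational geometry [2].

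*Lemma 5:* Let a set of at most $2^\ell$ points carry $q$ linear orders. There are $\binom{\ell+q}{q}$ families of subsets with two properties. The sets within each family are disjoint. Each intersection of $q$ initial segments, one from each order, is a disjoint union of sets of which at most one comes from each family.

*Proof:* Use induction on $q$. For $q=0$ the only family holds the whole set.

Let $q\ge1$. For each $l=0,\dots,\ell$ cut the first order into consecutive blocks of $2^l$ points and discard any incomplete last block. The binary expansion of its length writes each initial segment as a disjoint union of blocks, at most one of each size.

Within each block of size $2^l$ the other $q-1$ orders give $\binom{l+q-1}{q-1}$ families. Number these families and merge those with the same number across all blocks of that size. Both properties hold. The total number of families is $\sum_{l=0}^\ell\binom{l+q-1}{q-1}=\binom{\ell+q}{q}$. $\square$

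Let $s<n$ and $\ell=\log_2M$. Fix the if-parts and put $G_j=\{x\in G:a_j(x)>0\}$. For each $j'\ne j$ order $G_j$ by the ratio $a_{j'}/a_j$. Break ties by one fixed order of $G$.

Rule $j$ wins at $x$ if and only if $x\in G_j$ and each ratio $a_{j'}(x)/a_j(x)$ lies below $Z_j/Z_{j'}$. Equality is allowed when $j'>j$. So $\{x\in G:W(x)=j\}$ is an intersection of $m-1$ initial segments of $G_j$. Apply Lemma 5 for each $j$. This gives

$$S=m\binom{\ell+m-1}{m-1}$$

families in all. They depend only on the sets $G_j$ and their orders.

Fix one decomposition for each possible winning set. For a member $R$ of a family of rule $j$ let $w_R$ be the expectation of $Y_j$ times the indicator that the decomposition of $\{W=j\}$ uses this member. Equation (8) becomes

$$F_\vee(x)=\sum_{\text{families}}\ \sum_{R\,\in\,\text{family}}w_R1_R(x)\qquad(x\in G).$$

A decomposition uses at most one member of each family. So $\sum_R|w_R|\le2$ within each family.

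Round each $w_R$ toward zero to a multiple of $\varepsilon/S$. Each point lies in at most one member of each family. So the sum changes by at most $\varepsilon$, and by (10) it keeps the sign pattern $\sigma$.

A family has at most $M$ nonempty members. Its rounded weights place at most $2S/\varepsilon$ signed units on them. So there are at most $(2M+1)^{2S/\varepsilon}$ choices for each family.

It remains to count the sets $G_j$ and their orders. These are fixed by the signs of the polynomials $a_j(x)$ and $a_{j'}(x)a_j(x')-a_{j'}(x')a_j(x)$. There are at most $2m^2M^2$ of them. They have degree at most $2n$ in $mnN$ variables. So

$$2^M\le(32en\,m^2M^2)^{mnN}\,(2M+1)^{2S^2/\varepsilon},$$

and hence

$$N^n\le C\,(mN+S^2N^s)\log N.\tag{11}$$

Suppose that $m\le\eta\ell$. Then

$$S\le m\left(\frac{e(\ell+m)}{m}\right)^m\le\eta\ell\,M^{\kappa},\qquad\kappa=\eta\log_2\big(e(1+1/\eta)\big).$$

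The exponent $\kappa$ tends to 0 with $\eta$. Fix $\eta$ so small that $2n\kappa+s<n$. Since $n\ge2$, inequality (11) then fails for large $N$. So $m>\eta\ell\ge c\log(1/\varepsilon)$. This completes the proof of Theorem 2. $\square$

## VI. Max Systems with Plain Sets

The upper bounds above use intricate sets. A gap between sum and max remains even with ramps and triangles.

Take $n=2k^3$ inputs $x_{ij},z_{ij}\in[0,1]$ with $1\le i\le k$ and $1\le j\le k^2$. Let $B_1,\dots,B_k$ be congruent isosceles triangles of height 1 whose bases tile $[1,2]$. Let $B_0$ be the isosceles triangle of height 1 on $[-2,-1]$. Use the rule "always $Y$ is $B_0$" and the $k^3$ rules "if $X_{ij}$ is LARGE and $Z_{ij}$ is LARGE, then $Y$ is $B_i$."

*Theorem 3:* Any additive system with factorable if-parts that approximates this max system with uniform error less than $1/(4k)$ has $2^{\Omega(n^{1/3})}$ rules. This holds for all set shapes and all output ranges.

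*Proof:* Consider binary inputs and the formula $\Phi(x,z)=\bigwedge_i\bigvee_j(x_{ij}\wedge z_{ij})$. If $\Phi$ is true, then all the triangles appear in the envelope and $F_\vee=0$. If $\Phi$ is false, then some triangle on $[1,2]$ is missing. The first moment is then at most $-1/(2k)$ and the area is at most 1. So $F_\vee\le-1/(2k)$.

Hence $F_\Sigma+1/(4k)$ is positive where $\Phi$ is true and negative where $\Phi$ is false. Multiply by the denominator in (1) to get

$$\sum_{l=1}^mV_l\Big(c_l+\frac1{4k}\Big)a_l(x,z).$$

This matrix has rows indexed by $x$ and columns indexed by $z$. Its rank is at most $m$ because the if-parts factor. Razborov and Sherstov [16] proved that each real matrix with this sign pattern has rank $2^{\Omega(k)}$. $\square$

There is no gap in the other direction. Given an additive system, move its then-part sets slightly so that their centroids are distinct. Then narrow them all about their centroids by a common factor. The supports become disjoint, so the maximum equals the sum. The output moves no more than the centroids did.

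## VII. Conclusion

Rule explosion depends on how a system combines its rules. With factorable if-parts an additive system needs polynomially many rules in $1/\varepsilon$ at every finite smoothness, whatever its set shapes. A max system needs only $n+1$ rules if its output range is free. On a fixed output range its rule count is logarithmic between smoothness $n/2$ and $n$, and bounded above $n$.

These results count rules. The information that specifies the target function moves into the shapes of the sets, which can have many corners at very different scales. We do not claim a saving in bits or a stable learning law. The constants in Theorem 2 may grow quickly with $n$. The approximation theorems concern scaled then-part sets and do not cover clipped ones. We have not found the exact order of $r_\vee$ at $s=n$ or removed the $o(1)$ terms for $s\le n/2$.
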